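\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theorembodyfont{\rmfamily}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\bB{{\bm{\mathcal B}}}\def\bSi{{\bm\Sigma}}\def\bXi{{\bm\Xi}}\def\bDe{{\bm\Delta}}
\def\bom{{\bm\omega}}\def\brho{{\bm\rho}}\def\bchi{{\bm\chi}}
\def\a{{\bm a}}\def\u{{\bm u}}\def\v{{\bm v}}\def\w{{\bm w}}\def\x{{\bm x}}\def\y{{\bm y}}
\def\A{{\bm A}}\def\F{{\bm F}}\def\G{{\bm G}}\def\H{{\bm H}}\def\I{{\bm I}}\def\J{{\bm J}}
\def\L{{\bm L}}\def\P{{\bm P}}\def\S{{\bm S}}\def\T{{\bm T}}\def\U{{\bm U}}\def\V{{\bm V}}
\def\W{{\bm W}}\def\X{{\bm X}}\def\Y{{\bm Y}}\def\Z{{\bm Z}}
\def\cV{{\mathcal V}}\def\cS{{\mathcal S}}\def\cG{{\mathcal G}}
\def\ep{{\varepsilon}}\def\ph{{\varphi}}\def\ka{{\kappa}}
\def\laS{{\lambda_{\rm S}}}\def\laH{{\lambda_{\rm H}}}\def\KH{{K_{\rm H}}}
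\def\Var{{\rm Var}}\def\tr{{\rm tr\,}}\def\Diag{{\bf Diag\,}}
\newcommand{\pf}[1]{\bigskip\noindent{\bf #1.}\ \ }
\def\qed{\hfill$\Box$\bigskip}

\begin{document}
\title{Exact Convergence Rates of MCMC Algorithms for Student-$t$ Regression Models with Many Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the usual MCMC algorithms for multivariate Student-$t$ regression converge when the number $d$ of responses is proportional to the sample size $n$.
First, for arbitrary data and $\nu$ degrees of freedom, we show that the standard data augmentation algorithm has spectral gap at most $\nu/(\nu+d-1)$, and that Haar parameter expansion can enlarge the gap by a factor of at most about $(\nu+d)/\nu$.
Second, for a well-spread design, normal scale mixture errors, and any $\nu>0$, we prove that the standard gap is asymptotic to $\nu/d$, whereas a single working parameter raises the gap to $1-d/n+o(1)$.
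A collapsed Gibbs algorithm and sufficiently diffuse proper working priors attain the same limit.
Finally, we show that the Haar chain has a total variation cutoff at $\log n/\log(n/d)$ iterations.
\end{abstract}

\section{Introduction}
The multivariate Student-$t$ model is a basic example of data augmentation, and it is one of the models for which working parameters were first proposed (\cite{mv1997,mv1999}; see also \cite{lw1999}).
A working parameter for the scale costs one or two univariate draws per iteration.
It cannot reduce the spectral gap (\cite{hm2008}), but the general theory does not say how much is gained.

The convergence results available for Student-$t$ regression under the usual improper prior are mostly qualitative.
Conditions for geometric ergodicity are given by \cite{rh2010,hjkq2018,h2024}.
The closest work is that of Hamura \cite{h2026}.
For one response, he showed that the standard Markov operator is not trace-class while a collapsed one can be.
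For $d$ responses, he obtained a trace-class operator from a univariate working parameter, under a condition which forces the degrees of freedom $\nu$ to exceed $d$.
The gap of such an operator can be estimated by simulation for a given data set (\cite{qhk2019}).
This leaves open how large the gaps are, and whether one working parameter is enough when the covariance matrix is large.

We answer both questions when $d$ is proportional to $n$.
For every fixed $\nu>0$, we prove that the $L^2$ spectral gap is
\[
\{1+o(1)\}\frac{\nu}{d}\quad\text{for the standard algorithm},\qquad
1-\frac dn+o(1)\quad\text{after parameter expansion}.
\]
The second formula differs from the classical prediction.
The fraction of missing information of the expanded model is $2/(\nu+d+2)$ (\cite{mv1997}), which would suggest a gap tending to one.

Existing quantitative methods do not apply here.
The approach of \cite{az2024} needs a global parameter of fixed dimension and gives warm-start mixing times.
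The results of \cite{lz2024} concern probit, logit, and lasso posteriors.
Our model has on the order of $n^2$ parameters, its posterior is not log-concave, and its likelihood may be unbounded.
We treat one iteration as a small random perturbation of a deterministic reweighting map, which resembles the iteration for Tyler's estimator of scatter.
Linear convergence of that iteration was proved by \cite{fm2020,lr2025}, for $d/n$ sufficiently small, through expansion properties of random frames.
Concentration of its weights in the proportional regime was shown by \cite{zcs2016}.
We need the exact expansion constant for every ratio $d/n<1$, a drift condition on the whole state space in the presence of covariates, and a coupling which transfers both to the Markov operator.

In Section \ref{sec:any}, we describe the algorithms and compare their gaps for arbitrary data.
In Section \ref{sec:many}, we prove the two formulas above.
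In Section \ref{sec:mix}, we derive the mixing time.
A lemma on random projections is proved in the Supplementary Material.

\section{The Case of Arbitrary Data}
\label{sec:any}
\subsection{The model and conditional distributions}
Let $\Y=(\y_1,\dots,\y_n)^\top\in\mathbb R^{n\times d}$, $\X=(\x_1,\dots,\x_n)^\top\in\mathbb R^{n\times p}$, and $\theta=(\bB,\bSi)$.
The model is
\[
\y_i\sim{\rm N}_d(\bB^\top\x_i,\bSi/u_i),\qquad u_i\sim{\rm Ga}(\nu/2,\nu/2),\qquad p(\theta)\propto|\bSi|^{-(d+1)/2}.
\]
We assume that $p\ge1$, that $N=n-p>d$, that $\Z=(\X,\Y)$ has full column rank, and that the posterior is proper.
If $\X$ has full column rank, the last two conditions hold for almost every $\Y$ (\cite{fs1999}).
Unless stated otherwise, distributions are conditional on the data.

Put $Q_i=(\y_i-\bB^\top\x_i)^\top\bSi^{-1}(\y_i-\bB^\top\x_i)$.
Given $\theta$,
\begin{equation}
u_i=\chi_i/(\nu+Q_i),\qquad\chi_1,\dots,\chi_n\ \text{independent}\ \chi^2_{\nu+d}.\label{eq:u}
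\end{equation}
Let $\U=\Diag\u$, $\widehat\bB=(\X^\top\U\X)^{-1}\X^\top\U\Y$, and $\S(\u)=(\Y-\X\widehat\bB)^\top\U(\Y-\X\widehat\bB)$.
Given $\u$,
\begin{equation}
\bSi^{-1}\sim{\rm W}_d(N,\S(\u)^{-1}),\qquad\bB|\bSi\sim{\rm N}_{p,d}(\widehat\bB,(\X^\top\U\X)^{-1},\bSi).\label{eq:theta}
\end{equation}

We use the following representation of (\ref{eq:theta}).
Let $\F$ be any block upper triangular matrix, with blocks of sizes $p$ and $d$, such that $\V=(\V_1,\V_2)=\U^{1/2}\Z\F$ has orthonormal columns.
Denote the rows of $\V$ by $\v_i^\top$.
Let $\bXi_1$ be a $p\times d$ standard normal matrix, let $\W\sim{\rm W}_d(N,\I)$ be independent of it, and put $\bXi=(\bXi_1^\top,\W^{1/2})^\top$.
Then $\bSi^{-1}=\F_{22}\W\F_{22}^\top$ and $\bB=\widehat\bB-\F_{11}\bXi_1(\F_{22}\W^{1/2})^{-1}$ have the distribution (\ref{eq:theta}), and
\begin{equation}
u_iQ_i=\|\bXi^\top\v_i\|^2,\qquad\sum_{i=1}^nu_iQ_i=\|\bXi\|_F^2\sim\chi^2_{nd}.\label{eq:rep}
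\end{equation}

Write $R=\sum_iu_i$ and $\bom=\u/R$.
The posterior density of $\u$ is proportional to its prior density times $|\U|^{d/2}|\X^\top\U\X|^{-d/2}|\S(\u)|^{-N/2}$, and this factor is homogeneous of degree zero.
Together with (\ref{eq:theta}), this shows that
\begin{equation}
\nu R\sim\chi^2_{n\nu},\quad\text{and $R$ is independent of }(\bom,\bB,\bSi/R).\label{eq:ind}
\end{equation}

\subsection{The algorithms}
\begin{algo}[standard]
\label{algo:S}
One iteration has two steps.
\begin{itemize}
\item Draw $\theta$ from (\ref{eq:theta}).
\item Draw $\u$ from (\ref{eq:u}).
\end{itemize}
\end{algo}

\begin{algo}[Haar parameter expansion; \cite{lw1999,mv1999,rh2010}]
\label{algo:H}
Before each iteration of Algorithm \ref{algo:S}, keep $\bom$ and redraw $R\sim\chi^2_{n\nu}/\nu$.
\end{algo}

\begin{algo}[working prior with shape $e\ge0$]
\label{algo:e}
Insert the following between the two steps of Algorithm \ref{algo:S}.
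\begin{itemize}
\item Draw $\alpha\sim{\rm Ga}(e,1)$, with $\alpha=0$ if $e=0$.
\item Draw $\tau$ with density proportional to $\tau^{nd/2+e-1}\exp(-\alpha\tau)\prod_i(\nu+\tau Q_i)^{-(\nu+d)/2}$, and replace $\bSi$ by $\bSi/\tau$.
\end{itemize}
\end{algo}

For $e>0$, this is Algorithm 4.1 of \cite{h2026}.
For $e=0$, it is a collapsed Gibbs algorithm, which reduces to Algorithm 3.2 of \cite{h2026} when $d=1$.

The convergence rate of a chain is the norm of its Markov operator on centered square integrable functions.
The spectral gap is one minus the rate.
For data augmentation based on a pair $(A,B)$, the operator is positive and the rate is the squared maximal correlation $\varrho(A;B)$ (\cite{lwk1994}).
This quantity is symmetric, does not increase when an argument is replaced by a function of it, and satisfies
\begin{equation}
1-\varrho(A;B)=\inf_f\frac{E[\Var\{f(A)|B\}]}{\Var\{f(A)\}}.\label{eq:var}
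\end{equation}
By truncation, test functions with a finite numerator and an infinite denominator are allowed.
With $\bar\theta=(\bB,\bSi/|\bSi|^{1/d})$, the rates of our algorithms are
\[
\laS=\varrho(\u;\theta),\quad\laH=\varrho(\bom;\theta),\quad\lambda_0=\varrho(\u;\bar\theta),\quad\lambda_e=\varrho(\u;(\bB,\alpha\bSi))\ \ (e>0).
\]

\subsection{A comparison of the spectral gaps}
Let $\psi'$ be the trigamma function.
Recall that $\Var(\log\chi^2_k)=\psi'(k/2)$, that $\psi'(t)\ge1/t$, and that $\psi'(t)\le1/(t-1/2)$ for $t>1/2$.

\begin{thm}
\label{thm:any}
Suppose that $n\nu>2$ and put $\gamma=(n\nu-2)/(n\nu+nd-2)$.
\begin{itemize}
\item[{\rm(i)}] We have $\lambda_0\le\laH\le\laS$ and
\[
\gamma(1-\laH)\le1-\laS\le\frac{\nu}{\nu+d-1}.
\]
\item[{\rm(ii)}] For every $e>0$,
\[
\lambda_0\le\lambda_e\le\max\Big\{\laH,\frac{2e}{n\nu}\Big\},\qquad1-\lambda_e\le\frac{n\nu}2\psi'(e)+\frac{n\nu}{d(N-d)}.
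\]
\end{itemize}
\end{thm}

Thus the standard algorithm is slow on every data set when $d$ is much larger than $\nu$.
The gain from Algorithm \ref{algo:H} is at most $1/\gamma\approx(\nu+d)/\nu$.

\pf{Proof of Theorem \ref{thm:any}}
By (\ref{eq:ind}), $\lambda_0=\varrho(\bom;\bar\theta)$.
Monotonicity of $\varrho$ then gives $\lambda_0\le\laH\le\laS$ and $\lambda_0\le\lambda_e$.

Take $f=\sum_i\log u_i$.
Then $\Var(f|\theta)=n\psi'((\nu+d)/2)$ by (\ref{eq:u}), while $\Var(f)\ge n^2\psi'(n\nu/2)$ by (\ref{eq:ind}).
This proves the upper bound on $1-\laS$.

For the lower bound, we condition on $\bom$, as in the gap decompositions studied by \cite{q2025}.
Given $(\bom,\theta)$, we have $R\sim\chi^2_{n(\nu+d)}/(\nu+\sum_i\omega_iQ_i)$.
By (\ref{eq:rep}), data augmentation between $R$ and $\theta$ with $\bom$ fixed is therefore the recursion
\[
1/R'=(\nu+\chi^2_{nd}/R)/\chi^2_{n(\nu+d)}
\]
with independent chi-square variables.
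It contracts differences of $1/R$ in mean by the factor $1-\gamma$, and $E[1/R]<\infty$.
By Lemma \ref{lem:chen} below, its rate is at most $1-\gamma$.
Hence, for square integrable $f(\u)$ and $g(\theta)$,
\begin{equation}
E[\Var(f|\theta,\bom)]\ge\gamma E[\Var(f|\bom)],\qquad E[\Var(g|\u)]\ge\gamma E[\Var(g|\bom)].\label{eq:cond}
\end{equation}
The last expression is at least $\gamma(1-\laH)\Var(g)$, which proves (i).

For the upper bound on $\lambda_e$, we may assume that $e<k=n\nu/2$.
Write $\alpha=\alpha_1\alpha_2$ with independent $\alpha_1\sim{\rm Ga}(k,1)$ and $\alpha_2\sim{\rm Beta}(e,k-e)$, so that $\alpha\bSi=(\alpha_1\bSi/R)(\alpha_2R)$.
The pairs $(\bom;(\bB,\alpha_1\bSi/R))$ and $(R;\alpha_2R)$ are independent.
When independent pairs are combined, the maximal correlation is the larger of the two individual ones (\cite{w1975}).
By (\ref{eq:ind}), the first pair has $\varrho=\laH$.
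Data augmentation for the second pair is $R'=\alpha_2R+{\rm Ga}(k-e,\nu/2)$, so it has $\varrho\le e/k$ by Lemma \ref{lem:chen}.

Finally, use the test function
\[
f=d^{-1}\log|\alpha\bSi|=\log\alpha+\log R+d^{-1}\log|\S(\bom)|-d^{-1}\log|\W|.
\]
Since $|\W|$ is a product of independent $\chi^2_N,\dots,\chi^2_{N-d+1}$ variables, $\Var(f|\u)\le\psi'(e)+2/\{d(N-d)\}$.
Also $\Var(f)\ge\Var(\log R)\ge2/(n\nu)$.
\qed

The next lemma is a known principle (\cite{c1994,hsv2014}).

\begin{lem}
\label{lem:chen}
Let $K$ be a positive self-adjoint Markov operator with invariant distribution $\pi$ on a Euclidean space.
Suppose that $\iint|K^mf(s)-K^mf(t)|\pi(ds)\pi(dt)=O(\lambda^m)$ as $m\to\infty$ for every bounded Lipschitz $f$.
Then the rate of $K$ is at most $\lambda$.
\end{lem}

\pf{Proof}
The $m$th moment of the spectral measure of $f-\pi f$ is ${\rm Cov}(f,K^mf)=O(\lambda^m)$.
So this measure is supported on $[0,\lambda]$.
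Such functions $f$ are dense in $L^2(\pi)$.
\qed

\section{The Case of Many Responses}
\label{sec:many}
\subsection{The assumptions and the exact rates}
We fix $\nu>0$ and let $n\to\infty$.
The data are generated as
\[
\y_i=\bB_*^\top\x_i+\bSi_*^{1/2}\bm\ep_i/\sqrt{u_i^*},\qquad\bm\ep_1,\dots,\bm\ep_n\ \text{independent}\ {\rm N}_d(\bm0,\I),
\]
where $\bB_*$, $\bSi_*>\bm O$, $\X$, and $\u^*\in(0,\infty)^n$ are nonrandom and may depend on $n$.
By rescaling $\bSi_*$ and changing the basis of the covariates, we arrange that $\sum_iu_i^*=n$ and $\sum_iu_i^*\x_i\x_i^\top=n\I$.
Put $b=\max_i\|\x_i\|^2$ and note that $p\le b$.
We assume the following for all large $n$.
\begin{itemize}
\item[(A1)] The ratio $d/n$ stays in a compact subset of $(0,1)$.
\item[(A2)] We have $b\le n^{1/6}$ and $\max_iu_i^*\le n^{1/6}$.
\item[(A3)] For each fixed $\eta\in(0,1)$, there is $c_\eta>0$ such that $\sum_{i\in I}u_i^*\x_i\x_i^\top\ge c_\eta n\I$ whenever $|I|\ge\eta n$.
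\end{itemize}

For example, let $p$ be fixed and let $(\x_i,u_i^*)$ be i.i.d.\ and independent of the $\bm\ep_i$.
Suppose that $E\|\x_1\|^{12}<\infty$, that $E(u_1^*)^6<\infty$, and that $P(\a^\top\x_1=0)=0$ for all $\a\ne\bm0$.
Then (A2) holds almost surely by the Borel--Cantelli lemma.
So does (A3), by the uniform law of large numbers for the slabs $\{|\a^\top\x_1|\sqrt{u_1^*}\le t\}$, whose probabilities tend to zero with $t$ uniformly over unit vectors $\a$.
This covers the location-scatter model and regression with an intercept and continuous covariates.
The true errors may be normal, or Student-$t$ with any degrees of freedom.

The main result of the paper is as follows.

\begin{thm}
\label{thm:main}
Assume {\rm(A1)--(A3)}.
\begin{itemize}
\item[{\rm(i)}] There is $C>0$ such that, with probability tending to one,
\[
\Big|\laH-\frac dn\Big|\le Cn^{-1/8}\quad\text{and}\quad\sup_{0\le e\le\nu d/2}\Big|\lambda_e-\frac dn\Big|\le Cn^{-1/8}.
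\]
\item[{\rm(ii)}] We have $(1-\laS)d/\nu\to1$ in probability.
\end{itemize}
\end{thm}

One working parameter therefore multiplies the gap by $\{1+o(1)\}(1-d/n)d/\nu$.
This is within the factor $1-d/n$ of the largest gain which Theorem \ref{thm:any} allows for Algorithm \ref{algo:H} on any data set.
The working prior matters.
If $e$ is of order $d^2$, as in the trace-class theorem of \cite{h2026}, then Theorem \ref{thm:any} (ii) shows that the gap is again $O(1/d)$ for fixed $\nu$.

No lower bound on $\nu$ is needed.
In particular, we allow $pd>\nu(n-p)$.
In that case the likelihood is unbounded, as is seen by fitting $p$ observations exactly and letting $\bSi=t\I$ with $t\to0$.

\subsection{Preliminaries}
From now on, $n$ is large, and $C,c>0$ denote constants which depend only on $\nu$ and the constants in (A1) and (A3).
They may change from line to line.
Set
\[
\ka=d/N=d/n+O(n^{-5/6}),\qquad\ep=\sqrt{(\log n)/n},\qquad r=n^{-1/8}.
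\]
Let $\rho_i=u_i/u_i^*$, and let $\w$ be the vector $(\log\rho_i)_{i=1}^n$ centered to have sum zero.
Then $\w$ and $\bom$ determine each other.
Let $\pi$ be the posterior distribution of $\w$.
Put $\ph(\w)=\max_iw_i-\min_iw_i$, so that $\|\w\|\le\sqrt n\,\ph(\w)$.

Let $K$ be the operator of Algorithm \ref{algo:S} on functions of $\u$, and let $\Pi=E[\,\cdot\,|\bom]$.
The operator of Algorithm \ref{algo:H} on functions of $\w$ is $\KH=\Pi K\Pi$.
By (\ref{eq:u}) and (\ref{eq:rep}), a standard iteration is
\begin{equation}
u_i'=\frac{u_i\chi_i}{\Gamma\omega_i+\|\bXi^\top\v_i\|^2}\label{eq:step}
\end{equation}
with $\Gamma=\nu R$.
Taking an independent $\Gamma\sim\chi^2_{n\nu}$ instead gives a step $\w\mapsto\w'$ of $\KH$.

Consider the projections $\H=\V_1\V_1^\top$, $\G=\V_2\V_2^\top$, and $\L=\H+\G$, with diagonal entries $h_i$, $g_i$, and $\ell_i$.
The ranges of $\H$ and $\L$ are those of $\U^{1/2}\X$ and $\U^{1/2}\Z$.
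The deterministic counterpart of (\ref{eq:step}) is
\begin{equation}
u_i^+=\frac{u_i}{(n\nu/d)\omega_i+h_i+g_i/\ka}.\label{eq:map}
\end{equation}
A superscript $+$ or $*$ means that a quantity is evaluated at $\u^+$ or $\u^*$.
The symbol $\circ$ denotes the entrywise product.

\begin{lem}
\label{lem:noise}
Fix $s>0$.
Let $J=\|\bXi^\top\a\|^2/(d\|\a_1\|^2+N\|\a_2\|^2)$ with $\a=(\a_1,\a_2)\ne\bm0$, or let $J=u_i'/u_i^+$ with $\Gamma\sim\chi^2_{n\nu}$.
Then $E\exp(s\sqrt n|\log J|)$ is bounded uniformly in $\a$, $\u$, $i$, and large $n$.
\end{lem}

\pf{Proof}
By H\"older's inequality, the stated property is preserved under products, ratios, maxima, and minima of boundedly many variables, and hence under convex combinations.
It holds for $\chi^2_k/k$ when $k\ge cn$, and for $\chi_i/d$.
It holds for $1\pm|t|$ when $t$ is a coordinate of a uniform unit vector in $\mathbb R^d$, because $t$ has density at most $C\sqrt d(1-t^2)^{(d-3)/2}$.
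Now $\bXi_1^\top\a_1$ is isotropic normal and independent of $\W^{1/2}\a_2$.
So $\|\bXi^\top\a\|^2$ lies between the two values $(1\pm|t|)(\|\a_1\|^2\chi^2_d+\|\a_2\|^2\chi^2_N)$.
Both assertions follow.
\qed

The randomness of the data enters only through the next lemma, which is proved in Section \ref{sec:S1} of the Supplementary Material.

\begin{lem}
\label{lem:proj}
There is $\eta\in(0,1/4)$ such that the following hold with probability tending to one.
\begin{itemize}
\item[{\rm(i)}] For all $i$, $h_i^*\le n^{-2/3}$ and $|g_i^*-\ka|+|\ell_i^*-\ka|\le C\ep$.
\item[{\rm(ii)}] $\|\G^*\circ\G^*-\ka^2\I-\ka(1-\ka)\bm1\bm1^\top/n\|\le Cr$.
\item[{\rm(iii)}] Every principal submatrix of $\L^*$ of order at most $2\eta n$ is at least $c\I$.
\item[{\rm(iv)}] $\sum_{j\in I}(L^*_{ij})^2\ge c$ for all $i$ and all $I$ with $|I|\ge\eta n$.
\end{itemize}
\end{lem}

We fix data for which these statements hold and the posterior is proper.
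Comparison of $\U$ with multiples of $\U^*$ gives
\begin{equation}
\|\v_i\|^2=\ell_i\ge c\exp\{-\ph(\w)\}\label{eq:ell}
\end{equation}
for every $\w$.
Moreover,
\begin{equation}
h_i\le Cn^{-2/3},\quad\omega_i\le Cn^{-5/6},\quad\|\G-\G^*\|\le C\ph(\w)\qquad\text{if }\ph(\w)\le1.\label{eq:local}
\end{equation}
The last bound holds because the ranges of $\H$ and $\L$ are the images of those of $\H^*$ and $\L^*$ under a diagonal matrix within $C\ph(\w)$ of $\I$.
We also note that, for a fixed vector $\a$,
\begin{equation}
{\rm TV}(\log\bchi+\a,\log\bchi)\le C\sqrt n\|\a\|.\label{eq:tv}
\end{equation}
Indeed, the Kullback--Leibler divergence is $\frac{\nu+d}2\sum_i\{\exp(a_i)-1-a_i\}$, and we apply Pinsker's inequality when $\|\a\|\le1$.

The two central estimates are stated next and proved in Sections \ref{subsec:drift} and \ref{subsec:coupling}.

\begin{lem}
\label{lem:drift}
There is a convex function $\Phi$ on $\mathbb R^n$, invariant under addition of constant vectors and $4$-Lipschitz for the maximum norm, such that $\ph\le\Phi\le2\ph$ and, for every $\w$,
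\[
\Phi(\w^+)\le\Phi(\w)-\frac c{pb}\min\{\Phi(\w),1\}+C\ep.
\]
In addition, $\ph(\w^+)\le(1-c)\ph(\w)+C\ep$ if $\ph(\w)\le1$.
\end{lem}

\begin{lem}
\label{lem:coupling}
Let $\w(s)=\w+s\bDe$, $0\le s\le1$, where $\bm1^\top\bDe=0$.
Steps of $\KH$ from these points can be coupled so that $s\mapsto\w'(s)$ is continuously differentiable, its derivative $\dot\w'(s)$ does not involve $\bchi$, and
\begin{align}
E\|\dot\w'(s)\|^2&\le Cn\|\bDe\|^2,\label{eq:global}\\
E\|\dot\w'(s)-\ka\bDe\|^2&\le C\{\ph(\w(s))+r\}^2\|\bDe\|^2\qquad\text{if }\ph(\w(s))\le1.\label{eq:deriv}
\end{align}
\end{lem}

\subsection{Proof of the main result}
\noindent{\bf Proof of Theorem \ref{thm:main}.}\ \
{\it Step 1: a drift condition.}
Let $\cS=\{\Phi\le r\}$ and $\cV=\max\{1,\exp(\sqrt n(\Phi-r))\}$.
By Lemma \ref{lem:noise} and the Lipschitz property of $\Phi$,
\begin{equation}
E\exp\{\sqrt n\,\Phi(\w')\}\le Cn\exp\{\sqrt n\,\Phi(\w^+)\}.\label{eq:exp}
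\end{equation}
Since $pb\le n^{1/3}$, Lemma \ref{lem:drift} gives $\Phi(\w^+)\le\max\{\Phi(\w),r\}-cn^{-11/24}$.
Hence, with $\zeta=\exp(-cn^{1/24})$,
\begin{equation}
\KH(\cV1_{\cS^c})\le\zeta\cV,\qquad\KH\cV\le1+\zeta\cV.\label{eq:V}
\end{equation}
Iterating the second inequality and using invariance for $\min\{\cV,k\}$, with $k\to\infty$, gives $\pi(\cV)\le2$.
The first then gives $\pi(\cV1_{\cS^c})\le2\zeta$.
Note also that $\|\w\|^2\le Cn\cV(\w)$ and $\exp(2\ph)\le C\cV$.

\medskip
{\it Step 2: the upper bound in {\rm(i)}.}
We use a weighted Lipschitz norm in the manner of \cite{hm2008b}.
Suppose that $f$ is bounded and has local Lipschitz constant at most $M\cV^{1/2}$ everywhere.
By Lemma \ref{lem:coupling} and the Cauchy--Schwarz inequality,
\[
|\KH f(\w+\bDe)-\KH f(\w)|\le M\int_0^1\{\KH\cV(\w(s))\}^{1/2}\{E\|\dot\w'(s)\|^2\}^{1/2}ds.
\]
Where $\Phi\le2r$, (\ref{eq:deriv}) and (\ref{eq:V}) bound the integrand by $(\ka+Cr)\cV^{1/2}\|\bDe\|$.
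Where $\Phi>2r$, we have $\KH\cV\le\{\exp(-\sqrt n\,r)+\zeta\}\cV$, and (\ref{eq:global}) gives the same bound.
By induction, $\KH^mf$ has local Lipschitz constant at most $M(\ka+Cr)^m\cV^{1/2}$.

Since $\Phi$ is convex and $\Phi(\bm0)=0$, we have $\cV\le\cV(\w)$ on the segment from $\bm0$ to $\w$.
Thus
\[
|\KH^mf(\w)-\KH^mf(\bm0)|\le C\sqrt n\,M(\ka+Cr)^m\cV(\w).
\]
Lemma \ref{lem:chen} yields $\laH\le\ka+Cr$.
By Theorem \ref{thm:any}, the same bound holds for $\lambda_e$ when $0\le e\le\nu d/2$.

\medskip
{\it Step 3: the lower bound in {\rm(i)}.}
By Theorem \ref{thm:any}, it is enough to show that $\lambda_0\ge\ka-Cr$.
We use the coordinates of $\w$ as test functions.
By (\ref{eq:u}),
\[
\sigma^2:=\tr\Var(\w|\theta)=(n-1)\psi'((\nu+d)/2)\ge c.
\]
Let $\bm\mu(\w)=E[\w'|\w]$, and let $\w$ and $\tilde\w$ be independent with law $\pi$.
Then
\[
\sigma^2=\tfrac12E\big[(\w-\tilde\w)^\top\{\w-\tilde\w-\bm\mu(\w)+\bm\mu(\tilde\w)\}\big].
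\]
Apply (\ref{eq:deriv}) when both points lie in the convex set $\cS$, and (\ref{eq:global}) otherwise.
By Step 1,
\begin{equation}
\sigma^2\le(1-\ka+Cr)\tr\Var(\w)+Cn^{3/2}\zeta.\label{eq:low1}
\end{equation}

Next, under the joint posterior,
\[
\log\rho_i=-\log(u_i^*Q_i)+\log\chi_i-\log(1+\nu/Q_i),
\]
where $\bchi$ is independent of $\theta$.
After centering, the first term is a function of $\bar\theta$.
Therefore $E[\tr\Var(\w|\bar\theta)]\le\sigma^2+\nu^2\sum_iE[Q_i^{-2}]$.
By (\ref{eq:rep}), Lemma \ref{lem:noise}, and (\ref{eq:ell}),
\[
\sum_iE[Q_i^{-2}]\le CE\big[(R/n)^2\|\bom\|^2\exp\{2\ph(\w)\}\big]\le Cn^{-5/6},
\]
where the last step uses (\ref{eq:ind}), (\ref{eq:local}), and Step 1.
Now (\ref{eq:var}) gives $(1-\lambda_0)\tr\Var(\w)\le\sigma^2+Cn^{-5/6}$.
Comparison with (\ref{eq:low1}) proves (i).

\medskip
{\it Step 4: decoupling of $R$ and $\bom$.}
We claim that
\begin{equation}
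\|(1-\Pi)K\Pi\|\to0.\label{eq:off}
\end{equation}
Let $g$ be a function of $\w$ with $\|g\|\le1$ in $L^2$, and put $g_0=g1_\cS$ and $g_1=g1_{\cS^c}$.
Since $0\le K\le1$, the Schur test with weight $\cV$ and (\ref{eq:V}) give
\[
\|Kg_1\|^2\le\langle g_1,\KH g_1\rangle\le\int g_1^2\,\frac{\KH(\cV1_{\cS^c})}{\cV}\,d\pi\le\zeta.
\]

Let $\cG=\{\u:\w\in\cS,\ |R/n-1|\le C_0r\}$ for a large constant $C_0$.
On $\cS$, we have $u_i^+/u_i=1+O(r)$ by (\ref{eq:local}) and Lemma \ref{lem:proj} (i).
Start from any $\w\in\cS$, with $R$ drawn from its marginal distribution.
By Lemma \ref{lem:noise} and (\ref{eq:V}), the next state lies in $\cG$ with probability $1-o(1)$, uniformly in $\w$.
Jensen's inequality and reversibility then give
\begin{equation}
\|1_{\cG^c}Kg_0\|^2\le E[g_0^2\,K1_{\cG^c}]=E[g_0^2\,\Pi K1_{\cG^c}]=o(1).\label{eq:bad}
\end{equation}

Suppose that $R\bom$ and $\tilde R\bom$ both lie in $\cG$.
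Replacing $\Gamma=\nu R$ by $\nu\tilde R$ in (\ref{eq:step}) changes $\log u_i'$ by at most $Cnr\omega_i/\|\bXi^\top\v_i\|^2$.
By (\ref{eq:tv}), the two laws of $\w'$ are thus within $C\sqrt n\,r\|\bom\|\le Cn^{-1/24}$ in total variation.
The Cauchy--Schwarz inequality yields
\begin{equation}
|Kg_0(R\bom)-Kg_0(\tilde R\bom)|^2\le Cn^{-1/24}\{K(g_0^2)(R\bom)+K(g_0^2)(\tilde R\bom)\}.\label{eq:good}
\end{equation}
Let $\tilde R$ be an independent copy of $R$.
By (\ref{eq:ind}), the mean of the left-hand side is $2\|(1-\Pi)Kg_0\|^2$.
The event that both points lie in $\cG$ contributes $o(1)$ by (\ref{eq:good}).
Its complement contributes at most $4\|1_{\cG^c}Kg_0\|^2+4P(|R/n-1|>C_0r)$, which is $o(1)$ by (\ref{eq:bad}).
All bounds are uniform in $g$, so (\ref{eq:off}) follows.

\medskip
{\it Step 5: part {\rm(ii)}.}
Let $f(\u)$ be centered with $\|f\|=1$, and suppose that $\langle f,(1-K)f\rangle\le\gamma$.
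Expanding $f=\Pi f+(1-\Pi)f$ and using (\ref{eq:off}), we get
\[
\gamma\ge\langle f,(1-K)f\rangle\ge(1-\laH)\|\Pi f\|^2-o(1).
\]
Since $\gamma\to0$ and $1-\laH\ge c$, we have $\|\Pi f\|=o(1)$ uniformly in $f$.
By (\ref{eq:cond}),
\[
\langle f,(1-K)f\rangle=E[\Var(f|\theta)]\ge E[\Var(f|\theta,\bom)]\ge\gamma(1-\|\Pi f\|^2).
\]
Hence $1-\laS\ge\{1-o(1)\}\gamma$.
Since $\gamma d/\nu\to1$, the upper bound in Theorem \ref{thm:any} (i) finishes the argument.
\qed

\subsection{The drift of the reweighting map}
\label{subsec:drift}
The difficulty comes from the covariates.
An observation with $h_i$ near one is fitted almost exactly, and (\ref{eq:map}) may barely change its weight.
Such weights are reduced only through the term containing $\nu$.
For this reason $\Phi$ has a second component, which tracks the total weight.

\pf{Proof of Lemma \ref{lem:drift}}
Write $\rho_{\min}$ and $\rho_{\max}$ for the extreme values of the $\rho_i$, and put $\bar u=R/n\in[\rho_{\min},\rho_{\max}]$.
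Let $I$ index the $\lceil\eta n\rceil+1$ largest $\rho_i$, and let $\rho_\circ=\min_{i\in I}\rho_i$.
Define the stochastic matrix $\P$ by $P_{ij}=(L_{ij}^*)^2/\ell_i^*$.
By Lemma \ref{lem:proj} (iv), each row of $\P$ gives mass at least $c$ to every set of at least $\eta n$ indices.

\medskip
{\it Step 1: bounds on the leverages.}
We have
\[
\ell_i=\max\Big\{\rho_i\xi_i^2\Big/\sum_j\rho_j\xi_j^2:\ \bm\xi\ne\bm0,\ \L^*\bm\xi=\bm\xi\Big\}.
\]
For a lower bound, take $\bm\xi$ to be the $i$th column of $\L^*$.
For an upper bound, apply the Cauchy--Schwarz inequality to $\xi_i=\sum_jL_{ij}^*\xi_j$.
With $\brho^{-1}=(1/\rho_j)_{j=1}^n$, this gives
\begin{equation}
\ell_i^*/(\P\brho)_i\le\ell_i/\rho_i\le\ell_i^*(\P\brho^{-1})_i.\label{eq:tangent}
\end{equation}
By Lemma \ref{lem:proj} (iii), we can also choose $\bm\xi$ with $\xi_i=1$, $\xi_j=0$ for $j\in I\setminus\{i\}$, and $\|\bm\xi\|^2\le C$.
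Thus
\begin{equation}
\ell_i\ge\rho_i/(\rho_i+C\rho_\circ).\label{eq:trim}
\end{equation}
The leave-one-out formula and (A3), applied to $I\setminus\{i\}$, give
\begin{equation}
\frac{h_i}{1-h_i}=u_i\x_i^\top\Big(\sum_{j\ne i}u_j\x_j\x_j^\top\Big)^{-1}\x_i\le\frac{Cbu_i}{n\rho_\circ}.\label{eq:loo}
\end{equation}
By (\ref{eq:trim}), (\ref{eq:loo}), and (A2), we have $(1-\ell_i)h_i/(1-h_i)\le Cn^{-2/3}\ell_i\le\ep\ell_i$.
Therefore, for every $\u$,
\begin{equation}
g_i=(1-h_i)\ell_i-(1-\ell_i)h_i\ge(1-\ep)(1-h_i)\ell_i.\label{eq:key}
\end{equation}

{\it Step 2: bounds on the new weights.}
We have $h_i+g_i/\ka\le\ell_i/\ka$ and $\omega_i/\rho_i\le n^{-5/6}/\rho_{\min}$.
So (\ref{eq:map}) and (\ref{eq:tangent}) imply that
\begin{equation}
1/\rho_i^+\le(\P\brho^{-1})_i+C\ep/\rho_{\min}.\label{eq:A}
\end{equation}
In the other direction, use $h_i+g_i/\ka\le1/\ka$, then (\ref{eq:key}) and the convexity of $t\mapsto1/t$.
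We obtain
\begin{equation}
(1+\nu\omega_i)\rho_i^+\le\frac{\rho_i}{h_i+g_i/\ka}\le h_i\rho_i+(1-h_i)\frac{\ka\rho_i}{(1-\ep)\ell_i}.\label{eq:harm}
\end{equation}
Inserting (\ref{eq:tangent}) gives
\begin{equation}
\rho_i^+\le h_i\rho_i+(1-h_i)(\P\brho)_i+C\ep\rho_{\max}.\label{eq:B}
\end{equation}
Inserting (\ref{eq:trim}) into (\ref{eq:harm}) instead, and using $\ka\le1-c$, gives
\[
u_i^+\le u_i\{1-c(1-h_i+\omega_i)\}+C\rho_\circ u_i^*.
\]
Now $\sum_i\omega_ih_i\le\sqrt p\|\bom\|$.
Considering separately whether or not $\sqrt p\|\bom\|\le1/2$, we see that $\sum_i\omega_i(1-h_i+\omega_i)\ge1/(4p)$.
Summation over $i$ yields
\begin{equation}
\bar u^+\le(1-c/p)\bar u+C\rho_\circ.\label{eq:C}
\end{equation}

At least half of the $\rho_j$ lie on one side of $(\rho_{\min}\rho_{\max})^{1/2}$.
If they lie above it, then $(\P\brho^{-1})_i\le(1-c\min\{\ph,1\})/\rho_{\min}$ for all $i$.
If they lie below it, then $(\P\brho)_i\le(1-c\min\{\ph,1\})\rho_{\max}$ for all $i$.
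In either case, (\ref{eq:A}) and (\ref{eq:B}) show that
\begin{equation}
\ph^+\le\ph-c(1-\max_ih_i)\min\{\ph,1\}+C\ep.\label{eq:osc}
\end{equation}
With (\ref{eq:local}), this proves the last assertion of the lemma.

\medskip
{\it Step 3: the function $\Phi$.}
For a large constant $C_1\ge1$ and a small constant $c_1\le1$, put
\[
\Psi=\max\Big\{0,\log\frac{\bar u}{C_1p\rho_{\min}}\Big\},\qquad\Phi=\ph+\frac{c_1}b\Psi.
\]
Both $\ph$ and $\Psi$ are convex, shift invariant, and $2$-Lipschitz functions of $\log\brho$, and $0\le\Psi\le\ph$.
It remains to check the drift inequality.

Suppose first that $\rho_\circ\ge2\rho_{\min}$.
Then (\ref{eq:A}) gives $\rho_{\min}^+\ge(1+c)\rho_{\min}$, so $\ph^+\le\ph-c$ by (\ref{eq:B}).
Taking traces in (A3) shows that $\sum_{i\in I}u_i^*\ge cn/b$, whence $\rho_\circ\le Cb\bar u$.
By (\ref{eq:C}), $\Psi^+\le\Psi+\log(Cb)$.
Thus $\Phi^+\le\Phi-c$ if $c_1$ is small enough.

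Suppose now that $\rho_\circ<2\rho_{\min}$.
For large $C_1$, (\ref{eq:C}) gives $\bar u^+\le(1-c/p)\max\{\bar u,C_1p\rho_{\min}\}$.
Also $\rho_{\min}^+\ge(1-C\ep)\rho_{\min}$ by (\ref{eq:A}), and $p\ep\to0$.
Hence $\Psi^+\le\max\{0,\Psi-c/p\}$.
If $\Psi\ge1$, this and (\ref{eq:osc}) give $\Phi^+\le\Phi-c/(pb)+C\ep$.
If $\Psi<1$, then $u_i\le n\bar u\le Cnp\rho_\circ$, so $1-h_i\ge c/(pb)$ for all $i$ by (\ref{eq:loo}).
The required decrease then follows from (\ref{eq:osc}) and $\Psi^+\le\Psi$.
\qed

\subsection{The coupling}
\label{subsec:coupling}
We use the same $(\bchi,\Gamma,\bXi)$ along the segment.
The matrix $\F$ is determined only up to rotations of its two blocks, and we move it without rotating them.

\pf{Proof of Lemma \ref{lem:coupling}}
Take $u_i(s)=u_i\exp(s\Delta_i)$, and let $\F(0)$ be the inverse of the upper triangular Cholesky factor of $\Z^\top\U\Z$.
Let $\F(s)$ solve $\dot\F=-\F\T$, where
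\[
\A=\V^\top(\Diag\bDe)\V,\qquad\T=\begin{pmatrix}\A_{11}/2&\A_{12}\\\bm O&\A_{22}/2\end{pmatrix}.
\]
Since $\T+\T^\top=\A$, the matrix $\bm M=\V^\top\V-\I$ satisfies $\dot{\bm M}=-\T^\top\bm M-\bm M\T$ and remains zero.
So $\F(s)$ is bounded, exists on $[0,1]$, and is a valid choice in (\ref{eq:rep}).
Differentiating (\ref{eq:step}) gives
\begin{equation}
\frac{d}{ds}\log u_i'=\frac{\Gamma\omega_i\,\bom^\top\bDe+2\v_i^\top\bXi\bXi^\top\T^\top\v_i}{\Gamma\omega_i+\|\bXi^\top\v_i\|^2}.\label{eq:dot}
\end{equation}
Centering does not increase the Euclidean norm, so it suffices to bound this vector.

We have $\sum_i\|\T^\top\v_i\|^2=\|\T\|_F^2\le\|\A\|_F^2\le\|\bDe\|^2$.
The absolute value of (\ref{eq:dot}) is at most $\|\bDe\|+2\|\bXi^\top\T^\top\v_i\|/\|\bXi^\top\v_i\|$.
By Lemma \ref{lem:noise}, its second moment is at most $C\|\bDe\|^2$.
This proves (\ref{eq:global}).

Suppose that $\ph(\w(s))\le1$, and subtract $\ka\Delta_i$ from (\ref{eq:dot}).
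The numerator becomes
\[
n_i=\Gamma\omega_i(\bom^\top\bDe-\ka\Delta_i)+\v_i^\top\bXi\bXi^\top(2\T^\top\v_i-\ka\Delta_i\v_i).
\]
By Lemma \ref{lem:noise} and (\ref{eq:ell}), the reciprocal of the denominator has $L^4$ norm at most $C/n$.
It is therefore enough to show that
\begin{equation}
\Big(\sum_i\|n_i\|_{L^4}^2\Big)^{1/2}\le Cn(\ph+r)\|\bDe\|.\label{eq:num}
\end{equation}
By (\ref{eq:local}), the terms containing $\Gamma$ contribute at most $Cn^{1/6}\|\bDe\|$.
By Lemma \ref{lem:noise} and polarization, $\a^\top\bXi\bXi^\top\tilde\a$ is within $C\sqrt n\|\a\|\|\tilde\a\|$ in $L^4$ of its mean $d\a_1^\top\tilde\a_1+N\a_2^\top\tilde\a_2$.
So the fluctuations of the remaining terms contribute at most $C\sqrt n\|\bDe\|$.
Their means form the vector
\[
\big\{d\,\H\circ\H+2N\,\G\circ\H+N\,\G\circ\G-\ka\,\Diag(dh_i+Ng_i)_{i=1}^n\big\}\bDe.
\]
Schur's inequality states that $\|\bm M\circ\bm M'\|\le(\max_iM_{ii})\|\bm M'\|$ for $\bm M\ge\bm O$.
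Hence the terms involving $\H$ or $h_i$ contribute at most $Cn^{1/3}\|\bDe\|$, and $\|\G\circ\G-\G^*\circ\G^*\|\le C\ph$.
Since $\bm1^\top\bDe=0$, Lemma \ref{lem:proj} (i) and (ii) show that both $(\G\circ\G)\bDe$ and $(\ka g_i\Delta_i)_{i=1}^n$ are within $C(\ph+r)\|\bDe\|$ of $\ka^2\bDe$.
This proves (\ref{eq:num}).
\qed

\section{Implications for the Mixing Time}
\label{sec:mix}
A mixing time bound obtained from the gap involves the $L^2$ distance of the initial distribution from the posterior, which is hard to control (see Section 5.5 of \cite{h2026}).
The estimates of Section \ref{sec:many} avoid this quantity.
For Algorithm \ref{algo:H}, put
\[
D_m(\w)={\rm TV}(\KH^m(\w,\cdot),\pi),\qquad m_n=\frac{\log n}{\log(n/d)},
\]
with noninteger times rounded up.
The distance from the posterior of the value of $\theta$ drawn after step $m$ lies between $D_{m+1}(\w)$ and $D_m(\w)$.

\begin{thm}
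\label{thm:mix}
Assume {\rm(A1)--(A3)}.
There is $C>0$ such that the following limits hold in probability.
\begin{itemize}
\item[{\rm(i)}] $\displaystyle\sup_{\ph(\w)\le1}D_{m_n-C\log\log n}(\w)\to1$ and $\displaystyle\sup_{\ph(\w)\le1}D_{m_n+C\log\log n}(\w)\to0$.
\item[{\rm(ii)}] $\sup_\w D_{m(\w)}(\w)\to0$, where $m(\w)=m_n+C\log\log n+Cpb\{1+\ph(\w)\}$.
\end{itemize}
\end{thm}

The least squares start $\u=\bm1$ has $\ph=\log(\max_iu_i^*/\min_iu_i^*)$, which is $O_P(\log n)$ for Student-$t$ errors.
With bounded covariates, $O(\log n)$ iterations therefore suffice from this start.

\pf{Proof of Theorem \ref{thm:mix}}
Put $r_1=(\log n)^{-2}$.
By Lemma \ref{lem:noise}, with probability $1-o(1)$ we have $\max_i|\log(u_i'/u_i^+)|\le n^{-1/3}$ in each of the first $(\log n)^2$ steps.
On this event, Lemma \ref{lem:drift} gives $\ph(\w')\le(1-c)\ph(\w)+Cn^{-1/3}$ whenever $\ph(\w)\le1$.
So a chain started in $\{\ph\le1\}$ enters $\{\ph\le r_1\}$ within $C\log\log n$ steps, and does not leave it during this period.

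Let $\ph(\w_0)\le r_1$ and $\tilde\w_0\sim\pi$, so that $\ph(\tilde\w_0)\le r$ with probability $1-o(1)$.
Couple the two chains at each step by Lemma \ref{lem:coupling}, and put $\bDe_m=\w_m-\tilde\w_m$.
Let $E_m$ be the event that both chains lie in the convex set $\{\ph\le r_1\}$ at all times before $m$.
For $m=O(\log n)$, we have $P(E_m)\to1$.
By (\ref{eq:deriv}) and induction,
\begin{equation}
E\big[\|\bDe_m-\ka^m\bDe_0\|1_{E_m}\big|\bDe_0\big]\le\{(\ka+Cr_1)^m-\ka^m\}\|\bDe_0\|=o(\ka^m)\|\bDe_0\|.\label{eq:track}
\end{equation}
Note that $\ka^{m_n}=\{1+o(1)\}/n$.
For $m=\lceil m_n\rceil$, we obtain $E[\|\bDe_m\|1_{E_m}]\le Cr_1/\sqrt n$.
Applying (\ref{eq:tv}) to the variables $\bchi$ of the last step gives $D_m(\w_0)\le Cr_1+o(1)$.
This proves the second limit in (i).

For the first limit, take a unit vector $\a$ with $\bm1^\top\a=0$ and $\max_i|a_i|\le2/\sqrt n$, and let $\w_0=r_1\sqrt n\,\a/4$.
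Then $\ph(\w_0)\le r_1$ and $\|\tilde\w_0\|=o_P(\|\w_0\|)$.
Let $m=\lceil m_n-C\log\log n\rceil$ with $C$ large.
By (\ref{eq:track}),
\[
\a^\top\w_m-\a^\top\tilde\w_m=\{1+o_P(1)\}\ka^mr_1\sqrt n/4,
\]
which exceeds $(\log n)/\sqrt n$ with probability tending to one.
On the other hand, (\ref{eq:var}) and Theorem \ref{thm:main} give
\[
\Var(\a^\top\tilde\w_m)\le\psi'((\nu+d)/2)/(1-\laH)\le C/n.
\]
Chebyshev's inequality now shows that $D_m(\w_0)\to1$.

For (ii), Lemma \ref{lem:drift} and (\ref{eq:exp}) give $\KH\exp(\sqrt n\,\Phi)\le\exp[\sqrt n\{\Phi-c/(pb)\}]$ on $\{\Phi>1\}$.
The probability of avoiding $\{\Phi\le1\}$ for $m$ steps is thus at most $\exp[\sqrt n\{2\ph(\w)-cm/(pb)\}]$.
The claim follows from (i), the strong Markov property, and the monotonicity of $D_m$ in $m$.
\qed

\begin{remark}
Assumption (A3) excludes designs in which a fixed proportion of the rows lie in one proper subspace, as happens with categorical covariates.
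It is used only in Lemma \ref{lem:drift}.
Such designs, and the cases $d/n\to0$ and $d/n\to1$, are covered by Theorem \ref{thm:any} but not by Theorems \ref{thm:main} and \ref{thm:mix}.
The exponents $1/6$ and $1/8$ have not been optimized.
\end{remark}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}
{\LARGE\bf Supplementary Materials}
\end{center}

\section{Proof of Lemma \ref{lem:proj}}
\label{sec:S1}
Probabilities in this section refer to the data.
Let $\bm{\mathcal E}=(\bm\ep_1,\dots,\bm\ep_n)^\top$.
The projection $\H^*$ is nonrandom, and $h_i^*=u_i^*\|\x_i\|^2/n\le n^{-2/3}$.
The range of $\G^*$ is that of $(\I-\H^*)\bm{\mathcal E}$, so it is a uniformly distributed $d$-dimensional subspace of the $N$-dimensional space $\ker\H^*$.
Concentration on the special orthogonal group (\cite{m2019}, Theorem 5.17) gives
\begin{equation}
P\{|f(\G^*)-Ef(\G^*)|>t\}\le2\exp(-cnt^2/M^2)\label{eq:conc}
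\end{equation}
for every $f$ which is $M$-Lipschitz in the Frobenius norm.

\pf{Proof of part (i)}
We have $E\G^*=\ka(\I-\H^*)$ and $|H^*_{ij}|\le n^{-2/3}$.
By (\ref{eq:conc}) and a union bound, with probability tending to one,
\begin{equation}
\max_{i,j}|G_{ij}^*-\ka1(i=j)|\le C\ep.\label{eq:entry}
\end{equation}
This implies (i).
\qed

\pf{Proof of part (ii)}
By rotation invariance, there are numbers $\beta_1$ and $\beta_2$ such that
\[
E(\a^\top\G^*\tilde\a)^2=\beta_1\|\a\|^2\|\tilde\a\|^2+\beta_2(\a^\top\tilde\a)^2,\qquad\a,\tilde\a\in\ker\H^*.
\]
Summing over $\tilde\a$ in an orthonormal basis gives $N\beta_1+\beta_2=\ka$.
For a unit vector $\a\in\ker\H^*$, we have $\a^\top\G^*\a\sim{\rm Beta}(d/2,(N-d)/2)$, so $\beta_1+\beta_2=\ka^2+O(1/n)$.
With $\bm k=(1-h_i^*)_{i=1}^n$,
\[
E[\G^*\circ\G^*]=\beta_1\bm k\bm k^\top+\beta_2(\I-\H^*)\circ(\I-\H^*).
\]
By Schur's inequality, this is within $Cn^{-2/3}$ of $\ka^2\I+\ka(1-\ka)\bm1\bm1^\top/n$ in operator norm.

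It remains to bound $\J=\G^*\circ\G^*-E[\G^*\circ\G^*]$, which satisfies $\|\J\|\le1$.
Let $\mathcal F=\{\a:\|\a\|\le1,\ \max_i|a_i|\le n^{-1/4}\}$.
For $\a\in\mathcal F$, the quantity $\|\G^*(\Diag\a)\G^*\|_F$ is at most one and is $2n^{-1/4}$-Lipschitz in $\G^*$.
Its square is $\a^\top(\G^*\circ\G^*)\a$.
By (\ref{eq:conc}),
\[
P(|\a^\top\J\a|>r)\le2\exp(-cn^{5/4}).
\]
The set $\mathcal F$ has an $r$-net with at most $(3/r)^n$ points.
Hence $\sup_{\a\in\mathcal F}|\a^\top\J\a|\le3r$ with probability tending to one.

Every unit vector is the sum of an element of $\mathcal F$ and a vector $\tilde\a$ of norm at most one with at most $\sqrt n$ nonzero entries.
On the event (\ref{eq:entry}), the diagonal entries of $\J$ are $O(\ep)$ and the others are $O(\ep^2)$.
Thus $\|\J\tilde\a\|\le C\ep+Cn^{3/4}\ep^2\le Cr$, and so $\|\J\|\le Cr$.
\qed

\pf{Proof of part (iii)}
The range of $\L^*$ contains that of $\bm{\mathcal E}$, so $\L^*\ge\bm{\mathcal E}\bm{\mathcal E}^\top/\|\bm{\mathcal E}\|^2$.
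For $k\le l$, the singular values of a $k\times l$ standard normal matrix lie within $\sqrt k+t$ of $\sqrt l$ with probability at least $1-2\exp(-t^2/2)$ (\cite{ds2001}, Theorem II.13).
Hence $\|\bm{\mathcal E}\|\le3\sqrt n$ with probability tending to one.
If $2\eta n\le d/16$, any given set of at most $2\eta n$ rows of $\bm{\mathcal E}$ has least singular value at least $\sqrt d/2$, except with probability $2\exp(-d/32)$.
By (A1), the number of such sets is at most $\exp(d/64)$ when $\eta$ is small enough.
We fix such an $\eta$ and take a union bound.
\qed

\pf{Proof of part (iv)}
Fix $i$, let $\bm e_i$ be the $i$th coordinate vector, and let $\a$ be the unit vector proportional to $(\I-\H^*)\bm e_i$.
With $\beta=\a^\top\G^*\a$, we have $\G^*\a=\beta\a+\sqrt{\beta(1-\beta)}\,\bm s$.
By invariance, $\bm s$ is uniform on the unit sphere of a subspace of codimension $p+1$.
We can therefore realize $\bm s$ as the normalized projection of a vector $\bm z\sim{\rm N}_n(\bm0,\I)$.
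By chi-square tail bounds and (\ref{eq:conc}), with probability $1-o(1/n)$ we have $\|\bm s-\bm z/\sqrt n\|=o(1)$ and $\beta=\ka+o(1)$.
Since $\|\H^*\bm e_i\|\le n^{-1/3}$, it follows that
\[
\big\|\L^*\bm e_i-\ka\bm e_i-\sqrt{\ka(1-\ka)/n}\,\bm z\big\|=o(1),
\]
uniformly in $i$.
Choose $t>0$ with $P(|z_1|<t)=\eta/4$.
Except with exponentially small probability, at most $\eta n/2$ coordinates of $\bm z$ are smaller than $t$ in absolute value.
Every $I$ with $|I|\ge\eta n$ then satisfies
\[
\sum_{j\in I\setminus\{i\}}(L_{ij}^*)^2\ge\ka(1-\ka)t^2\eta/2-o(1).
\]
A union bound over $i$ gives (iv).
\qed

\end{document}
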